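# Dense range and non-identifiability for the Radon log quantile density transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Radon log quantile density transformation maps multivariate densities to a Hilbert space, where functional principal component analysis is carried out. We ask which elements of this space it can reach. The slices of a distribution obey infinitely many moment conditions, which suggests that the range is thin. We show that, in every dimension and up to additive constants, the range is dense among all functions with the obvious antipodal symmetry. More precisely, smooth positive densities can converge to a distribution $\mu$ while their transforms converge to a symmetric function $\zeta$ if and only if $\zeta$ lies below the transform of $\mu$. It follows that any finite family of modes of variation is realized exactly by probability measures, after an additive constant and an arbitrarily small change of the mean function. Moreover, every point of the resulting model has a preimage near every distribution on the domain. The proof steers the Radon transform of a nonnegative density by a critical branching process whose rate is chosen separately on each hyperplane.

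## 1 Introduction

The log quantile density (LQD) transformation [15] frees univariate densities from their constraints: after a normalization, every continuous function is the transform of a density. Chen and Müller [4] apply it to each one-dimensional projection, or slice, of a multivariate density. They obtain the Radon log quantile density (RLQD) transformation $\Psi$, and compute means, principal components and modes of variation in its target space. They note that the range need not fill this space, and return to densities by a regularized back-projection. This leaves open how far a fitted function is from being the transform of a density, and what its being close to one says about that density.

There is reason to expect a small range. By the Helgason–Ludwig conditions [10], the $k$-th moment of the slice in direction $\theta$ is a homogeneous polynomial of degree $k$ in $\theta$. The sliced quantile representation, which underlies Radon barycenters [1] and the Radon cumulative distribution transform [12], inherits these conditions. On a compact domain they also pass to the closure of its range.

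Results in the opposite direction are known for sets. The theorem of Davies [5] and Falconer's digital sundial theorem [7] prescribe almost every projection of a set up to a null set, and nonlinear extensions are given in [3, 2]. They prescribe where a projection lies, whereas the RLQD transform records the height of the projected density where its mass lies. Random measures whose projections are all regular are constructed in [16]. In [6], multistage random densities and an induction on the dimension are used to make line projections behave differently on two sets of directions. Our problem requires nearly all the projected mass to sit at a prescribed height, which may vary freely from one hyperplane to another. To our knowledge, neither such a construction nor a description of the closure of the RLQD range has been given.

Our goal is to determine the closure of the entire graph of $\Psi$. Apart from symmetry, it is described by one pointwise inequality (Theorem 1), in the way that limits of $C^1$ isometric embeddings are described by shortness in Nash's theorem [14]. We then realize arbitrary modes of variation exactly (Theorem 2). It is known that the LQD transformation loses the location of a distribution [11]. The loss found here is much larger, since a single fiber can be $\varepsilon$-dense in the space of all distributions on the domain. Both results rest on a construction of densities with two-level slices (Theorem 3). Proofs are in Appendix A.

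## 2 Preliminaries

### 2.1 Distributions and Slices

Let $p\ge1$. We assume throughout that

(D1) $D\subset\mathbb R^p$ is compact and convex, with nonempty interior $\Omega$.

Fix $\rho$ with $D\subset\{|x|<\rho\}$. Let $\mathcal P$ be the set of probability measures on $D$. It is compact under the Wasserstein distance $d_W$, which metrizes weak convergence. Let $\mathcal F\subset\mathcal P$ consist of the densities that are strictly positive and infinitely differentiable on $D$. Each satisfies condition (F1) of [4], with constants that may depend on the density.

Let $\Theta$ be the unit sphere with its uniform probability measure $d\theta$. Hyperplanes are indexed by $\ell=(\theta,z)\in\mathbb L=\Theta\times[-\rho,\rho]$, with $d\ell=d\theta\,dz$. A function on $\mathbb L$ is *even* if it is invariant under $\ell\mapsto-\ell$.

The slice $\mu_\theta$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. We write $G_\mu(\theta,\cdot)$ and $Q_\mu(\theta,\cdot)$ for its distribution and quantile functions. Its density, when it exists, is the Radon transform $\mathcal R\mu(\theta,\cdot)$.

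### 2.2 Radon Log Quantile Density Transformation

For $\mu\in\mathcal P$, define
$$\Psi(\mu)(\theta,s)=\log\partial_sQ_\mu(\theta,s)\in[-\infty,\infty),\qquad(\theta,s)\in\Theta\times[0,1],$$
where the derivative exists almost everywhere by monotonicity. For $0<s<s'<1$,
$$\int_s^{s'}e^{\Psi(\mu)(\theta,t)}\,dt\le Q_\mu(\theta,s')-Q_\mu(\theta,s)\le2\rho.\tag{1}$$

If $\mu_\theta$ has a density, differentiating $G_\mu(\theta,Q_\mu(\theta,s))=s$ gives
$$\Psi(\mu)(\theta,s)=-\log\mathcal R\mu(\theta,Q_\mu(\theta,s))\quad\text{for a.e. }s.\tag{2}$$
This is the RLQD transformation, equation (8) of [4]. Rescaling the projections of $D$ to $[0,1]$ would only subtract a fixed function of $\theta$.

Conversely, by (1) the image of $e^{\Psi(\mu)(\theta,s)}ds$ under $Q_\mu(\theta,\cdot)$ is dominated by Lebesgue measure. Hence $\mu_\theta$ has a density whenever $\Psi(\mu)(\theta,\cdot)>-\infty$ a.e.

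Let $\mathcal M=\{\mu\in\mathcal P:\Psi(\mu)\in L^2(\Theta\times[0,1])\}$. By (1), the positive part of $\Psi(\mu)$ is always square integrable. By (2), $\mathcal M$ therefore contains all bounded densities on $D$. Since $Q_\mu(-\theta,s)=-Q_\mu(\theta,1-s)$ a.e., $\Psi$ maps $\mathcal M$ into the Hilbert space
$$\mathcal H=\{\zeta\in L^2(\Theta\times[0,1]):\ \zeta(-\theta,1-s)=\zeta(\theta,s)\text{ a.e.}\}.$$

Dilating $\mu$ by $e^c$ adds the constant $c$ to $\Psi(\mu)$. The normalized inverse used in [4] ignores additive constants.

## 3 Range of the Transformation

The transform $\zeta$ of a density in $\mathcal F$ is heavily constrained. For instance,
$$\theta\mapsto\iint\{\min(s,t)-st\}\,e^{\zeta(\theta,s)+\zeta(\theta,t)}\,ds\,dt$$
is the variance of the slice, and so must be a quadratic form. The following result identifies what remains of these constraints in the limit.

**Theorem 1.** *Assume (D1). For $\mu\in\mathcal P$ and $\zeta\in L^2(\Theta\times[0,1])$, the following are equivalent.*

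*(i) There are $f_n\in\mathcal F$ with $d_W(f_n,\mu)\to0$ and $\|\Psi(f_n)-\zeta\|_2\to0$.*

*(ii) $\zeta\in\mathcal H$ and $\zeta\le\Psi(\mu)$ almost everywhere.*

For $p=1$ this is elementary, since one can insert many short gaps into the distribution. For $p\ge2$, the theorem says that this can be done in all slices at once, independently across directions, with a single positive density.

**Corollary 1.** *Assume (D1).*

*(a) There is a constant $c_D$ such that the closure of $\Psi(\mathcal F)$ contains every $\zeta\in\mathcal H$ with $\zeta\le-c_D$.*

*(b) The set $\Psi(\mathcal F)+\mathbb R$ is dense in $\mathcal H$. Equivalently, the transforms of smooth positive densities on dilates of $D$ are dense in $\mathcal H$.*

*(c) For every $\zeta\in\mathcal H$,*
$$\inf_{f\in\mathcal F}\|\zeta-\Psi(f)\|_2=\inf_{f\in\mathcal F}\|(\zeta-\Psi(f))_+\|_2.$$

By (c), least squares projection of a fitted function onto the range is in effect a one-sided problem. A density whose transform exceeds $\zeta$, by however much, is a weak limit of asymptotically perfect fits. At the transforms of elements of $\mathcal F$, in contrast, the inverse is continuous without regularization.

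**Corollary 2.** *If $f,f_n\in\mathcal F$ and $\|\Psi(f_n)-\Psi(f)\|_2\to0$, then $d_W(f_n,f)\to0$.*

The topology in Corollary 1 matters, because one constraint holds even when the slices have gaps.

**Proposition 1.** *Let $p\ge2$. For every $\mu\in\mathcal M$ and every unit vector $v_0$,*
$$(p-1)\iint\langle\theta,v_0\rangle^2e^{-\Psi(\mu)}\,ds\,d\theta\le\iint e^{-\Psi(\mu)}\,ds\,d\theta.$$

For $p\ge3$ and large $L$, the function $-L\langle\theta,v_0\rangle^2$ violates this inequality strictly. It is therefore at positive uniform distance from $\Psi(\mathcal M)+\mathbb R$, although its $L^2$ distance from $\Psi(\mathcal F)+\mathbb R$ is zero.

## 4 Representations with Prescribed Modes of Variation

A truncated Karhunen–Loève representation has the form $\nu+\sum_{j=1}^K\alpha_j\gamma_j$. We absorb the eigenvalues and the range of the scores into the $\gamma_j$, so that $\alpha\in[-1,1]^K$.

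**Theorem 2.** *Assume (D1). Let $\nu,\gamma_1,\dots,\gamma_K\in\mathcal H$ and $\varepsilon>0$. There are $c\in\mathbb R$ and $\xi\in\mathcal H$ with $\|\xi-(\nu-c)\|_2<\varepsilon$ that have the following property. For every $\alpha\in[-1,1]^K$ and every $\mu\in\mathcal P$, there is $\mu'\in\mathcal M$ with*
$$d_W(\mu,\mu')<\varepsilon\qquad\text{and}\qquad\Psi(\mu')=\xi+\sum_{j=1}^K\alpha_j\gamma_j.$$

Thus $\Psi(\mathcal M)$ contains a translate of every bounded finite-dimensional subset of $\mathcal H$. In particular, no restriction on the shape of an eigenfunction follows from the fact that the data are slices of distributions.

**Corollary 3.** *Let $\mu_1,\dots,\mu_n\in\mathcal P$, $\zeta_1,\dots,\zeta_n\in\mathcal H$ and $\varepsilon>0$. There are $\mu_i'\in\mathcal M$ with $d_W(\mu_i,\mu'_i)<\varepsilon$ such that the centered sample $\{\Psi(\mu_i')\}$ equals the centered sample $\{\zeta_i\}$. The two samples then have the same covariance function, eigenvalues, eigenfunctions and scores. If an $L^2$ error of $\varepsilon$ is allowed, the $\mu_i'$ can be taken in $\mathcal F$.*

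## 5 Densities with Two-Level Slices

Let $\mathcal C$ be the set of nonnegative continuous functions with compact support in $\Omega$. For $f\in\mathcal C$, the function $\mathcal Rf$ is continuous and even.

**Theorem 3.** *Let $f\in\mathcal C$ be a probability density. Let $h$ be a continuous, even, strictly positive function on $\mathbb L$ with $h\ge\mathcal Rf$. There are probability densities $f_n\in\mathcal C$ with $d_W(f_n,f)\to0$ and*
$$\int_{\mathbb L}\mathcal Rf_n\,\log^2\!\Big(\frac{\mathcal Rf_n}{h}\Big)\,d\ell\to0.\tag{3}$$

Asymptotically, $\mathcal Rf_n$ takes only the values $0$ and $h$, and all of its mass is at height $h$.

The construction has three stages. First, replacing $f$ by a Poisson cloud of small bumps makes each value $\mathcal Rf(\ell)$ take one step of a critical branching process. Repeating this leads to Feller's branching diffusion [8], at a rate determined by the shape of the bumps.

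Second, we show that the rate can be any bounded, nonnegative, even function of $\ell$. Ellipsoidal bumps give as rates the radial functions of radial sums of ellipsoids, whose uniform limits are the intersection bodies [13, 9]. For $p\ge3$ this is a restricted class, which is the source of Proposition 1. We prove that it is nevertheless dense in $L^{1/2}$ among nonnegative even functions, by applying the branching construction one dimension lower.

Third, we let the rate vanish on reaching the level $h$. The resulting martingale ends at $0$ or close to $h$.

## 6 Conclusion and Limitations

We have determined the closure of the graph of the RLQD transformation in every dimension. The moment conditions do not keep any symmetric function away from the range, up to a constant. By the same mechanism, closeness of two transforms does not imply closeness of the distributions.

These results do not conflict with convergence statements that assume the bounds in (F1) of [4] uniformly over all densities. Under uniform bounds, the range is relatively compact by the Arzelà–Ascoli theorem and Lemma 5(a). Our results show how much depends on that uniformity.

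The construction gives no rates. The measures in Theorem 2 have slice densities in almost every direction, but we do not claim that they have densities on $\mathbb R^p$. We also leave open whether, for $p=2$, every bounded element of $\mathcal H$ is exactly a transform up to a constant.

## A Proofs

### A.1 Proof of Theorem 3

In Lemmas 1–4, $\Omega$ may be any nonempty open subset of $\{|x|<\rho\}$. We write $\|\cdot\|_{BL}$ for the bounded Lipschitz norm of a signed measure.

An *integrand* is a Borel function $\Phi:\mathbb L\times[0,\infty)\to[0,\infty)$ that is continuous in its second argument and satisfies $\Phi(\ell,u)\le C(1+u^{3/2})$ for some $C$. For $f\in\mathcal C$, put
$$J(\Phi,f)=\int_{\mathbb L}\Phi(\ell,\mathcal Rf(\ell))\,d\ell.$$

We use two elementary facts. If $Z\ge0$ has mean $u$ and variance at most $cu$, then
$$EZ^{3/2}\le(EZ\cdot EZ^2)^{1/2}\le u^{3/2}+u\sqrt c.\tag{4}$$
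For nonnegative variables, uniform integrability gives
$$Z_n\Rightarrow Z\ \text{ and }\ \sup_nEZ_n^2<\infty\quad\text{imply}\quad E\Phi(\ell,Z_n)\to E\Phi(\ell,Z).\tag{5}$$

A *kernel* $P$ is a Borel family of probability laws $P_{\ell,u}$ on $[0,\infty)$, weakly continuous in $u$, with mean $u$ and variance at most $Cu$ for some $C$. By (4) and (5),
$$P\Phi(\ell,u)=\int\Phi(\ell,v)\,P_{\ell,u}(dv)$$
is again an integrand. A step of $P$ followed by a step of $P'$, at the same $\ell$, defines a kernel $PP'$ with $(PP')\Phi=P(P'\Phi)$.

We call $P$ *attainable* if, for every $f\in\mathcal C$, every integrand $\Phi$ and every $\varepsilon>0$, there is $\tilde f\in\mathcal C$ with
$$\|\tilde f-f\|_{BL}<\varepsilon,\qquad J(\Phi,\tilde f)\le J(P\Phi,f)+\varepsilon.$$

**Lemma 1.** *(a) If $P$ and $P'$ are attainable, so is $PP'$.*

*(b) Let $P^{(n)}$ be attainable, and let $P$ be a kernel with $P^{(n)}_{\ell,u}\Rightarrow P_{\ell,u}$ for a.e. $\ell$ and all $u$. Suppose that $P^{(n)}_{\ell,u}$ has variance at most $c_n(\ell)u$, where $\sup_nc_n<\infty$ a.e. and $\{\sqrt{c_n}\}$ is uniformly integrable. Then $P$ is attainable.*

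*Proof of Lemma 1.* (a) Choose $f_1$ within $\varepsilon/2$ of $f$ with $J(P'\Phi,f_1)\le J(PP'\Phi,f)+\varepsilon/2$. Then choose $\tilde f$ within $\varepsilon/2$ of $f_1$ with $J(\Phi,\tilde f)\le J(P'\Phi,f_1)+\varepsilon/2$.

(b) By (5), $P^{(n)}\Phi(\ell,\mathcal Rf(\ell))\to P\Phi(\ell,\mathcal Rf(\ell))$ a.e. By (4), these functions are bounded by a constant times $1+\sqrt{c_n}$. Vitali's theorem gives $J(P^{(n)}\Phi,f)\to J(P\Phi,f)$, which suffices. □

For a continuous, compactly supported probability density $\beta$ on $\mathbb R^p$, put
$$\Lambda_\beta(\theta,\lambda)=\int_{\mathbb R}\big(1-e^{-\lambda\mathcal R\beta(\theta,w)}\big)dw,\qquad b_\beta(\theta)=\frac12\int_{\mathbb R}\mathcal R\beta(\theta,w)^2\,dw.$$
Let $P^\beta_{\ell,u}$ be the compound Poisson law with Laplace transform $\exp\{-u\Lambda_\beta(\theta,\lambda)\}$. It has mean $u$ and variance $2ub_\beta(\theta)$, so $P^\beta$ is a kernel.

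**Lemma 2.** *The kernel $P^\beta$ is attainable.*

*Proof of Lemma 2.* Let $\{X_i\}$ be a Poisson process with intensity $f(x)\,dx/r$, and set
$$f_r(x)=\sum_ir^{1-p}\beta\big((x-X_i)/r\big).$$
For small $r$, we have $f_r\in\mathcal C$ almost surely. Each bump has mass $r$ and lies within $O(r)$ of its center.

For bounded $\varphi$, the sum $r\sum_i\varphi(X_i)$ has mean $\int\varphi f$ and variance $r\int\varphi^2f$. The unit ball of bounded Lipschitz functions on $\overline\Omega$ is totally bounded in the uniform norm. Hence the event $A_r=\{\|f_r-f\|_{BL}<\varepsilon\}$ has probability tending to one as $r\to0$.

Next,
$$\mathcal Rf_r(\theta,z)=\sum_i\mathcal R\beta\big(\theta,(z-\langle\theta,X_i\rangle)/r\big),$$
and the points $\langle\theta,X_i\rangle$ form a Poisson process with intensity $\mathcal Rf(\theta,\cdot)/r$. Therefore
$$Ee^{-\lambda\mathcal Rf_r(\theta,z)}=\exp\Big\{-\int\big(1-e^{-\lambda\mathcal R\beta(\theta,w)}\big)\mathcal Rf(\theta,z-rw)\,dw\Big\}\to e^{-\mathcal Rf(\theta,z)\Lambda_\beta(\theta,\lambda)}.$$
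The second moment of $\mathcal Rf_r(\ell)$ is at most $\|\mathcal Rf\|_\infty^2+\|\mathcal Rf\|_\infty\|\mathcal R\beta\|_\infty$. By (5) and bounded convergence, $EJ(\Phi,f_r)\to J(P^\beta\Phi,f)$.

Since $J\ge0$, we have $E[J(\Phi,f_r)\mid A_r]\le EJ(\Phi,f_r)/\Pr(A_r)$. For small $r$, some realization in $A_r$ is the required $\tilde f$. □

For $a,u\ge0$, let $F(a,u)$ be the law with Laplace transform
$$\exp\{-u\lambda/(1+a\lambda)\}.$$
For $a>0$, it is the law of a sum of a Poisson$(u/a)$ number of independent exponential variables with mean $a$. For $a=0$, it is the point mass at $u$. Its $j$-th cumulant is $j!\,ua^{j-1}$.

A bounded Borel function $a\ge0$ on $\mathbb L$ defines a kernel $F^a_{\ell,u}=F(a(\ell),u)$. The Laplace transforms show that $F^aF^b=F^{a+b}$.

Let $\mathcal E_p$ be the cone of finite sums of functions $\theta\mapsto|A\theta|^{-1}$, where $A$ is a symmetric positive definite $p\times p$ matrix.

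**Lemma 3.** *If $a(\theta,z)=a(\theta)$ belongs to $\mathcal E_p$, then $F^a$ is attainable.*

*Proof of Lemma 3.* Fix $\beta$, and write $b=b_\beta$ and $\beta_n(x)=n^{-p}\beta(x/n)$. Then $b_{\beta_n}=b/n$ and
$$\Lambda_{\beta_n}(\theta,\lambda)=n\Lambda_\beta(\theta,\lambda/n)=\lambda-b(\theta)\lambda^2/n+O(\lambda^3/n^2).$$
For each $\lambda_0$ it follows that, uniformly in $0<\lambda\le\lambda_0$,
$$0<\Lambda_{\beta_n}(\theta,\lambda)\le\lambda,\qquad\frac1{\Lambda_{\beta_n}(\theta,\lambda)}=\frac1\lambda+\frac{b(\theta)}n+O(n^{-2}).$$
Hence the $n$-th iterate of $\Lambda_{\beta_n}(\theta,\cdot)$ converges to $\lambda/(1+b(\theta)\lambda)$.

Composing these kernels composes their Laplace exponents. So the $n$-fold composition of $P^{\beta_n}$ converges weakly to $F^b$, and its variance is $2ub(\theta)$ for every $n$. By Lemmas 1 and 2, $F^b$ is attainable.

If $\beta$ is radial, then $b_\beta$ is a constant $b_0>0$. The image of $\beta$ under $x\mapsto b_0Ax$ has $b(\theta)=|A\theta|^{-1}$. Sums are covered by Lemma 1(a). □

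**Lemma 4.** *For every $p\ge1$ and every bounded, even Borel function $a\ge0$ on $\mathbb L$, the kernel $F^a$ is attainable.*

*Proof of Lemma 4.* Let $\overline{\mathcal E}_p$ be the closure of $\mathcal E_p$ in the metric $\int|a-b|^{1/2}d\theta$. It is a convex cone, and it is closed under bounded almost everywhere convergence. Consider two statements:

(A$_p$) The lemma holds in dimension $p$, for all $\rho$ and $\Omega$.

(B$_p$) Every continuous even function $a\ge0$ on the unit sphere of $\mathbb R^p$ belongs to $\overline{\mathcal E}_p$.

Statement (B$_1$) holds because even functions on $\{\pm1\}$ are constant. We prove that (B$_p$) implies (A$_p$), and that (A$_p$) implies (B$_{p+1}$).

*Step 1: (B$_p$) implies (A$_p$).* First let $a=a(\theta)$ be continuous and even. Choose $a_n\in\mathcal E_p$ with $\int|a_n-a|^{1/2}d\theta\to0$ and $a_n\to a$ a.e. Then $\sqrt{a_n}\to\sqrt a$ in $L^1$. Lemma 3 and Lemma 1(b), with $c_n=2a_n$, show that $F^a$ is attainable.

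Next let $a$ be continuous and even on $\mathbb L$, and fix $f$, $\Phi$ and $\varepsilon$. By a partition of unity, write $f=\sum_{j=1}^kf_j$, where $f_j\in\mathcal C$ is supported within distance $\delta$ of a point $x_j\in\Omega$. The functions
$$a_j(\theta)=a(\theta,\langle\theta,x_j\rangle)$$
are continuous and even, so each $F^{a_j}$ is attainable. For each $\ell$, let $Y_1(\ell),\dots,Y_k(\ell)$ be independent with $Y_j(\ell)\sim F(a_j(\theta),\mathcal Rf_j(\ell))$.

We choose $\tilde f_1,\dots,\tilde f_k$ in turn. Given the first $j-1$ of them, define the integrand
$$\Phi_j(\ell,u)=E\,\Phi\Big(\ell,\ \sum_{i<j}\mathcal R\tilde f_i(\ell)+u+\sum_{i>j}Y_i(\ell)\Big).$$
Choose $\tilde f_j\in\mathcal C$ within $\varepsilon/k$ of $f_j$ with $J(\Phi_j,\tilde f_j)\le J(F^{a_j}\Phi_j,f_j)+\varepsilon/k$.

For $j\ge2$, we have $J(F^{a_j}\Phi_j,f_j)=J(\Phi_{j-1},\tilde f_{j-1})$. The inequalities therefore telescope. The sum $\tilde f=\sum_j\tilde f_j$ satisfies $\|\tilde f-f\|_{BL}<\varepsilon$ and
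$$J(\Phi,\tilde f)\le\int E\,\Phi\Big(\ell,\sum_jY_j(\ell)\Big)d\ell+\varepsilon.\tag{6}$$

If $\mathcal Rf_j(\theta,z)>0$, then $|z-\langle\theta,x_j\rangle|\le\delta$. For such $j$, the difference $|a_j(\theta)-a(\theta,z)|$ is at most the modulus of continuity of $a$ at $\delta$. The Laplace transform of $\sum_jY_j(\ell)$ is
$$\exp\Big\{-\sum_j\frac{\mathcal Rf_j(\ell)\,\lambda}{1+a_j(\theta)\lambda}\Big\},$$
and so it converges to that of $F(a(\ell),\mathcal Rf(\ell))$ as $\delta\to0$. The second moments are uniformly bounded. By (5), the integral in (6) tends to $J(F^a\Phi,f)$, and $F^a$ is attainable.

Finally, a bounded even Borel function $a\ge0$ is an a.e. limit of uniformly bounded, continuous, even, nonnegative functions. Lemma 1(b) gives (A$_p$).

*Step 2: (A$_p$) implies (B$_{p+1}$).* Write $\omega_z=(1+z^2)^{1/2}$. Parametrize the unit sphere of $\mathbb R^{p+1}$, without its two poles, by
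$$\vartheta=(\theta,-z)/\omega_z,\qquad(\theta,z)\in\Theta\times\mathbb R.$$
The uniform measure becomes a constant multiple of $\omega_z^{-(p+1)}d\theta\,dz$, and the antipodal map becomes $\ell\mapsto-\ell$. For a function $g$ on $\Theta\times\mathbb R$, put $g^\sharp(\vartheta)=\omega_z\,g(\theta,z)$. Take $\Omega=\{|x|<\rho\}\subset\mathbb R^p$ with $\rho>1$.

We claim that
$$(\mathcal Rf)^\sharp\in\overline{\mathcal E}_{p+1}\qquad\text{for all }f\in\mathcal C.\tag{7}$$
For $0<\eta\le1/2$, define
$$a_\eta(\vartheta)=\frac1{2\log(1/\eta)}\int\frac{f(y)\,dy}{\{\langle\vartheta,(y,1)\rangle^2+\eta^2\}^{1/2}}=\frac{\omega_z}{2\log(1/\eta)}\int\frac{\mathcal Rf(\theta,z+w)}{(w^2+\omega_z^2\eta^2)^{1/2}}\,dw.$$
The first denominator is $|A_y\vartheta|$, where $A_y^2=(y,1)(y,1)^\top+\eta^2I$. Riemann sums converge uniformly in $\vartheta$, so $a_\eta\in\overline{\mathcal E}_{p+1}$.

For every $\delta>0$,
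$$\int_{-\delta}^\delta(w^2+\omega_z^2\eta^2)^{-1/2}dw=2\operatorname{arsinh}\frac{\delta}{\omega_z\eta}\sim2\log(1/\eta)\qquad(\eta\to0).$$
Since $\mathcal Rf$ is continuous, it follows that $a_\eta\to(\mathcal Rf)^\sharp$ pointwise away from the poles.

The convergence is bounded. For $|z|\le2\rho$, only $|w|\le3\rho$ contributes, and the last display gives a uniform bound. For $|z|>2\rho$, we have $|\langle\vartheta,(y,1)\rangle|\ge|z|/(2\omega_z)\ge1/4$ on the support of $f$. This proves (7).

Now let $B=-B$ be a Borel subset of $\mathbb L$. Apply (A$_p$) with
$$a=n\mathbf 1_{\mathbb L\setminus B},\qquad\Phi(\ell,u)=|u-\mathbf 1_B(\ell)\mathcal Rf(\ell)|^{1/2}.$$
If $Z\sim F(n,u)$, then $\Pr(Z>0)\le u/n$, so $EZ^{1/2}\le u/\sqrt n$ by the Cauchy–Schwarz inequality. Hence $J(F^a\Phi,f)\le n^{-1/2}\int f$. There are therefore $\tilde f_n\in\mathcal C$ with
$$\int_{\mathbb L}|\mathcal R\tilde f_n-\mathbf 1_B\mathcal Rf|^{1/2}d\ell\to0.$$
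These functions vanish outside $\mathbb L$, and $\omega_z$ is bounded on $\mathbb L$. Applying (7) to $\tilde f_n$ gives $(\mathbf 1_B\mathcal Rf)^\sharp\in\overline{\mathcal E}_{p+1}$.

By approximation with simple functions, $(\varphi\,\mathcal Rf)^\sharp\in\overline{\mathcal E}_{p+1}$ for every bounded even Borel $\varphi\ge0$. Choose $f\in\mathcal C$ positive on $\{|x|\le\rho-1\}$. Then $\mathcal Rf$ is bounded away from zero on $\{|z|\le\rho-1\}$. For any continuous even $a\ge0$ on the sphere, $a\mathbf 1_{\{|z|\le\rho-1\}}$ is therefore of the form $(\varphi\,\mathcal Rf)^\sharp$. Letting $\rho\to\infty$ proves (B$_{p+1}$). □

*Proof of Theorem 3.* For $0<t\le1/72$, define the kernel
$$M_{\ell,u}=F\big(t(h(\ell)-u)_+,\,u\big).$$
For any $g\in\mathcal C$, we have $J(M\Phi,g)=J(F^a\Phi,g)$ with the even rate $a=t(h-\mathcal Rg)_+$. So $M$ is attainable by Lemma 4, and every power $M^k$ is attainable by Lemma 1(a).

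Fix $\ell$, run the Markov chain $M$ from $\mathcal Rf(\ell)$, and divide by $h(\ell)$. This gives a nonnegative martingale $U_k$ with finite moments, such that $U_0\le1$ and
$$U_{k+1}\mid U_k\ \sim\ F(a_k,U_k),\qquad a_k=t(1-U_k)_+.$$
Let $\Delta_k=U_{k+1}-U_k$. From the cumulants of $F$, we have $E(\Delta_k^2\mid U_k)=2U_ka_k$ and
$$E(\Delta_k^4\mid U_k)=24U_ka_k^3+12U_k^2a_k^2\le18t\,E(\Delta_k^2\mid U_k).$$

The chain stops on reaching $[1,\infty)$, so $(U_k-1)_+\le\max_{i<k}|\Delta_i|$. By orthogonality of martingale increments,
$$E(U_k-1)_+^4\le18t\sum_{i<k}E\Delta_i^2\le18t\,EU_k^2.$$
Consequently,
$$EU_k^2\le2+2E(U_k-1)_+^2\le2+(72t\,EU_k^2)^{1/2}\le2+(EU_k^2)^{1/2}.$$
This forces $EU_k^2\le4$.

Thus $U_k$ converges almost surely to a limit $U_\infty$, and $\sum_k2t\,E\{U_k(1-U_k)_+\}\le4$. It follows that $U_\infty\in\{0\}\cup[1,\infty)$ almost surely. By Fatou's lemma, $E(U_\infty-1)_+^4\le72t$.

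Let $\phi(v)=v\log^2v$, with $\phi(0)=0$. For $v\ge1$ we have $\log v\le(v-1)/\sqrt v$, so $\phi(v)\le(v-1)^2$. Using the second moment bound,
$$\lim_kE\phi(U_k)=E\phi(U_\infty)\le\sqrt{72t}.$$
Moreover, $E\phi(U_k)$ is bounded uniformly in $k$ and $\ell$. For the integrand $\Phi(\ell,u)=h(\ell)\phi(u/h(\ell))$, bounded convergence gives
$$\lim_kJ(M^k\Phi,f)\le\sqrt{72t}\int h\,d\ell.$$

Taking $t$ small and then $k$ large, attainability yields $g_n\in\mathcal C$ with $\|g_n-f\|_{BL}\to0$ and $J(\Phi,g_n)\to0$. The masses $m_n=\int g_n$ tend to one. The densities $f_n=g_n/m_n$ converge weakly to $f$, and the integral in (3) is at most $2J(\Phi,g_n)/m_n+2\log^2m_n\to0$. □

### A.2 Proof of Theorem 1

Let $\Upsilon(u)=u\log^2(e+u)$, which is convex and increasing on $[0,\infty)$. By (2), $\int\Upsilon(\mathcal R\mu)\,d\ell<\infty$ for $\mu\in\mathcal M$. Recall that weak convergence $\mu_n\to\mu$ implies $Q_{\mu_n}(\theta,s)\to Q_\mu(\theta,s)$ at every continuity point $s\in(0,1)$ of $Q_\mu(\theta,\cdot)$.

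**Lemma 5.** *(a) Let $\mu_n,\mu\in\mathcal M$. Suppose that $\mu_n\to\mu$ weakly, that $\mathcal R\mu_n\to\mathcal R\mu$ in $L^1(\mathbb L)$, and that $\{\Upsilon(\mathcal R\mu_n)\}$ is uniformly integrable. Then $\Psi(\mu_n)\to\Psi(\mu)$ in $L^2$.*

*(b) For every $\mu\in\mathcal M$, there are probability densities $f_n\to\mu$ with $\Psi(f_n)\to\Psi(\mu)$ in $L^2$. They can be chosen in $\mathcal C$, and they can be chosen in $\mathcal F$.*

*Proof of Lemma 5.* (a) Write $g_n=\mathcal R\mu_n$ and $g=\mathcal R\mu$. Under $d\theta\,ds$, the points $(\theta,Q_{\mu_n})$ and $(\theta,Q_\mu)$ have laws $\pi_n=g_n\,d\ell$ and $\pi=g\,d\ell$.

Given $\delta>0$, choose a continuous $\tilde g$ with $\pi(|g-\tilde g|>\delta)<\delta$. For large $n$,
$$\pi_n(|g_n-\tilde g|>2\delta)\le\|g_n-g\|_1+\pi(|g_n-g|>\delta)+\pi(|g-\tilde g|>\delta)<2\delta.$$
Also $\tilde g(\theta,Q_{\mu_n})\to\tilde g(\theta,Q_\mu)$ a.e. Hence $g_n(\theta,Q_{\mu_n})\to g(\theta,Q_\mu)$ in measure. The limit is positive a.e., so $\Psi(\mu_n)\to\Psi(\mu)$ in measure.

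The squares of the positive parts of $\Psi(\mu_n)$ are uniformly integrable by (1). For the negative parts,
$$\iint_{\{\Psi(\mu_n)<-L\}}\Psi(\mu_n)^2\le\int_{\{g_n>e^L\}}\Upsilon(g_n)\,d\ell.$$
The set on the right has measure at most $e^{-L}$, so the bound tends to zero uniformly in $n$ as $L\to\infty$. Vitali's theorem completes the proof.

(b) Contracting $\mu$ toward a point of $\Omega$ by a factor $r<1$ adds $\log r$ to $\Psi(\mu)$. We may therefore assume that $\mu$ has compact support in $\Omega$.

Let $\varphi_n$ be smooth mollifiers with shrinking supports, and let $f_D$ be the uniform density on $D$. Set
$$f_n=(1-\epsilon_n)\,\mu*\varphi_n+\epsilon_nf_D.$$
For large $n$, the choice $\epsilon_n=0$ gives $f_n\in\mathcal C$, and the choice $\epsilon_n=1/n$ gives $f_n\in\mathcal F$.

We have $\mathcal R(\mu*\varphi_n)=\mathcal R\mu*\mathcal R\varphi_n$, with convolution in $z$. Hence $\mathcal Rf_n\to\mathcal R\mu$ in $L^1$. By Jensen's inequality,
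$$\Upsilon(\mathcal Rf_n)\le\Upsilon(\mathcal R\mu)*\mathcal R\varphi_n+\epsilon_n\Upsilon(\mathcal Rf_D).$$
The right side converges in $L^1$, so (a) applies. □

*Proof of Theorem 1.* Assume (i). Since $\mathcal H$ is closed, $\zeta\in\mathcal H$. Pass to a subsequence along which $\Psi(f_n)\to\zeta$ a.e. For a.e. $\theta$ and all continuity points $s<s'$ of $Q_\mu(\theta,\cdot)$, Fatou's lemma and (1) give
$$\int_s^{s'}e^{\zeta(\theta,t)}dt\le Q_\mu(\theta,s')-Q_\mu(\theta,s).$$
Differentiating yields $\zeta\le\Psi(\mu)$ a.e.

For the converse, let $\Gamma$ be the closure of $\{(f,\Psi(f)):f\in\mathcal F\}$ in $\mathcal P\times\mathcal H$. By Lemma 5(b), $(\mu,\Psi(\mu))\in\Gamma$ for every $\mu\in\mathcal M$.

Let $f\in\mathcal C$ be a probability density and let $\xi\in\mathcal H$ be continuous. We show that
$$\big(f,\min\{\xi,\Psi(f)\}\big)\in\Gamma.\tag{8}$$
Define
$$h(\theta,z)=\max\big\{e^{-\xi(\theta,G_f(\theta,z))},\ \mathcal Rf(\theta,z)\big\}.$$
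This function is continuous and strictly positive. It is even because $G_f(-\theta,-z)=1-G_f(\theta,z)$.

Let $f_n$ be given by Theorem 3. By (2) and the substitution $z=Q_{f_n}(\theta,s)$, statement (3) reads
$$\big\|\Psi(f_n)+\log h(\theta,Q_{f_n})\big\|_2\to0.$$
Since $\log h$ is bounded and continuous, and $Q_{f_n}\to Q_f$ a.e., we obtain
$$\Psi(f_n)\to-\log h(\theta,Q_f)=\min\{\xi,\Psi(f)\}\quad\text{in }L^2.$$
Each $f_n$ lies in $\mathcal M$ and $\Gamma$ is closed, so (8) follows.

Now assume (ii). The bounds $\zeta\le\Psi(\mu)$ and (1) show that $\mu\in\mathcal M$. Take $f_n\in\mathcal C$ from Lemma 5(b), and continuous $\xi_n\in\mathcal H$ with $\xi_n\to\zeta$ in $L^2$. Then
$$\min\{\xi_n,\Psi(f_n)\}\to\min\{\zeta,\Psi(\mu)\}=\zeta\quad\text{in }L^2.$$
By (8), $(\mu,\zeta)\in\Gamma$, which is (i). □

### A.3 Proof of Corollaries 1 and 2

For Corollary 1(a), apply Theorem 1 with $\mu=f_D$ and $c_D=\log\|\mathcal Rf_D\|_\infty$. For (b), note that $\min(\zeta,L)-L-c_D\le-c_D$, and that $\min(\zeta,L)\to\zeta$ in $L^2$ as $L\to\infty$.

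In (c), the left side is clearly at least the right side. The reverse inequality holds because $\min\{\zeta,\Psi(f)\}$ lies in the closure of $\Psi(\mathcal F)$ and differs from $\zeta$ by $(\zeta-\Psi(f))_+$.

For Corollary 2, let $\mu$ be a weak limit point of $(f_n)$. Theorem 1 gives $\Psi(f)\le\Psi(\mu)$. Let $[z_-,z_+]$ be the projection of $D$ in direction $\theta$. Since $\mathcal Rf(\theta,\cdot)>0$ on $(z_-,z_+)$, equation (2) gives $\int_0^1e^{\Psi(f)}ds=z_+-z_-$.

By (1), for a.e. $\theta$ and all $s\in(0,1)$,
$$z_-+\int_0^se^{\Psi(f)}dt\le Q_\mu(\theta,s)\le z_+-\int_s^1e^{\Psi(f)}dt.$$
The two bounds coincide, and they also hold for $Q_f$. Thus $\mu$ and $f$ have the same slices in almost every direction. Their characteristic functions agree by continuity, so $\mu=f$. Compactness of $\mathcal P$ completes the proof. □

### A.4 Proof of Theorem 2 and Corollary 3

Define $\operatorname{Ent}(\mu)=\iint\Psi(\mu)\,ds\,d\theta\in[-\infty,\infty)$.

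**Lemma 6.** *The functional $\operatorname{Ent}$ is upper semicontinuous on $\mathcal P$.*

*Proof of Lemma 6.* By Section 2.2,
$$\int_0^1\Psi(\mu)(\theta,s)\,ds=\log(2\rho)-\mathrm{KL}\big(\mu_\theta\,\|\,\mathrm{Unif}[-\rho,\rho]\big),$$
where both sides equal $-\infty$ if $\mu_\theta$ has no density. The Kullback–Leibler divergence is nonnegative and weakly lower semicontinuous. Fatou's lemma in $\theta$ gives the claim. □

*Proof of Theorem 2.* Write $\gamma_\alpha=\sum_j\alpha_j\gamma_j$ and $\bar\gamma=\sum_j|\gamma_j|$. The set $\mathcal F$ is dense in the compact space $\mathcal P$, so it contains a finite $\varepsilon/2$-net $f_1,\dots,f_N$. Choose $c_0$ with $\Psi(f_i)\ge-c_0$ for all $i$.

Choose $c$ and $k_0$ so large that
$$\|(\nu+\bar\gamma+c_0-c)_+\|_2<\varepsilon/2,\qquad2^{1-k_0}(1+\|\bar\gamma\|_2)<\varepsilon/2.$$
Let $T_k$ be the set of centers of the dyadic subcubes of $[-1,1]^K$ with side $2^{1-k}$. Each $\alpha\in T_{k+1}$ has a parent $\alpha'\in T_k$, and $|\gamma_\alpha-\gamma_{\alpha'}|\le2^{-k}\bar\gamma$.

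For each $k\ge k_0$ we construct a function $\xi_k\in\mathcal H$. For $i\le N$ and $\alpha\in T_k$ we also construct a density $f_{i,\alpha}\in\mathcal F$ and a closed ball $B_{i,\alpha}\subset\mathcal P$ of positive radius centered at it. They will satisfy
$$\xi_k+\gamma_\alpha\le\Psi(f_{i,\alpha}),\qquad\sup_{B_{i,\alpha}}\operatorname{Ent}\le\operatorname{Ent}(f_{i,\alpha})+2^{-k}.\tag{9}$$
By Lemma 6, the second condition holds for every sufficiently small radius.

At level $k_0$, take $f_{i,\alpha}=f_i$, sufficiently small radii below $\varepsilon/2$, and
$$\xi_{k_0}=\min\{\nu-c,\,-c_0-\bar\gamma\}.$$
Then (9) holds and $\|\xi_{k_0}-(\nu-c)\|_2<\varepsilon/2$.

Suppose that level $k$ has been constructed. For $\alpha\in T_{k+1}$ with parent $\alpha'$, put $\zeta_\alpha=\xi_k-2^{-k}\bar\gamma+\gamma_\alpha$. By (9), $\zeta_\alpha\le\Psi(f_{i,\alpha'})$. Theorem 1 provides $f_{i,\alpha}\in\mathcal F$, at distance from $f_{i,\alpha'}$ less than half the radius of $B_{i,\alpha'}$, such that
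$$\sum_{i\le N}\sum_{\alpha\in T_{k+1}}\|\Psi(f_{i,\alpha})-\zeta_\alpha\|_2\le2^{-k}.$$
Set
$$\xi_{k+1}=\min_{i\le N,\ \alpha\in T_{k+1}}\{\Psi(f_{i,\alpha})-\gamma_\alpha\}.$$
Give $B_{i,\alpha}$ a sufficiently small radius, at most half that of $B_{i,\alpha'}$. Then (9) holds at level $k+1$, the balls are nested, and
$$\|\xi_{k+1}-\xi_k\|_2\le2^{-k}(1+\|\bar\gamma\|_2).$$
Thus $\xi_k$ converges to some $\xi\in\mathcal H$ with $\|\xi-(\nu-c)\|_2<\varepsilon$.

Now let $\alpha\in[-1,1]^K$ and $\mu\in\mathcal P$. Choose $i$ with $d_W(\mu,f_i)\le\varepsilon/2$. Choose nested dyadic cubes containing $\alpha$, with centers $\alpha^{(k)}\in T_k$. The balls $B_{i,\alpha^{(k)}}$ shrink to a point $\mu'$ with $d_W(\mu,\mu')<\varepsilon$. Along this sequence,
$$f_{i,\alpha^{(k)}}\to\mu'\ \text{ weakly},\qquad\Psi(f_{i,\alpha^{(k)}})\to\xi+\gamma_\alpha\ \text{ in }L^2.$$
Theorem 1 gives $\Psi(\mu')\ge\xi+\gamma_\alpha$. On the other hand, $\mu'$ lies in every $B_{i,\alpha^{(k)}}$, so (9) gives
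$$\iint\Psi(\mu')\le\lim_k\operatorname{Ent}(f_{i,\alpha^{(k)}})=\iint(\xi+\gamma_\alpha).$$
Hence $\Psi(\mu')=\xi+\gamma_\alpha$ almost everywhere. □

Corollary 3 follows by taking $K=n$ and $\gamma_i=\zeta_i$, and applying Theorem 2 to $\mu_i$ with $\alpha$ the $i$-th coordinate vector. Its last assertion follows from Lemma 5(b). □

### A.5 Proof of Proposition 1

By (2),
$$I(\theta):=\int_0^1e^{-\Psi(\mu)(\theta,s)}ds=\int\mathcal R\mu(\theta,z)^2dz.$$
Let $I_\eta$ be the same quantity for the convolution of $\mu$ with a centered Gaussian of covariance $\eta^2$ times the identity. Let $k_\eta$ be the density of the difference of two independent draws from this convolution.

Then $I_\eta(\theta)=\int_{\theta^\perp}k_\eta$. In polar coordinates, $I_\eta(\theta)$ is the average over $v\in\Theta\cap\theta^\perp$ of the nonnegative function
$$\varrho(v)=|S^{p-2}|\int_0^\infty k_\eta(rv)\,r^{p-2}\,dr.$$
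Let $(\theta,v)$ be a uniformly distributed orthonormal pair. Conditioning on $v$ gives
$$\int\langle\theta,v_0\rangle^2I_\eta\,d\theta=E\{\varrho(v)\langle\theta,v_0\rangle^2\}=E\Big\{\varrho(v)\frac{1-\langle v,v_0\rangle^2}{p-1}\Big\}\le\frac1{p-1}\int I_\eta\,d\theta.$$
By Plancherel's theorem,
$$I_\eta(\theta)=\frac1{2\pi}\int|\hat\mu(r\theta)|^2e^{-\eta^2r^2}dr,$$
which increases to $I(\theta)$ for a.e. $\theta$ as $\eta\downarrow0$. Monotone convergence completes the proof. □
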